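# An Elementary Proof of the ODE Limit for Teams and Hierarchies of Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite feedforward network of finite-action learning automata, grouped into teams and hierarchies, is considered in a stationary environment with reinforcement in $[0,1]$. Thathachar and Phansalkar showed that, under the $L_{R-I}$ algorithm, the interpolated action probabilities converge weakly to the solution of an Ordinary Differential Equation (ODE) as the learning parameter $b$ tends to zero. A short, self-contained proof of their theorem is given here. The drift is computed by letting the idle automata draw actions too. The limit then follows from one expansion of the squared error, used once in expectation and once in absolute value. The proof needs no tightness argument, martingale or maximal inequality. As an application, if the ODE solution tends to a strict local maximum of the expected reinforcement, the algorithm converges to that maximum with probability tending to one as $b\to0$.**

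## I. Introduction

This paper deals with feedforward networks whose units are built from *learning automata* [1]. An automaton selects an action at random and revises its action probabilities after receiving a reward. In the networks of Thathachar and Phansalkar [2], the automata form teams, the teams form trees, and each tree is one unit. All the automata share one reward, but only those on an activated path learn from it.

The main theorem of [2, Theorem 1] states that the Linear Reward-Inaction ($L_{R-I}$) algorithm on such a network follows an ODE when the learning parameter is small. The proof there has two parts. The drift is found by conditioning in turn on the context, the input to a unit, the activated path and the action. Six conditions are then checked so that a weak convergence theorem of Kushner [3] applies.

Simpler routes from a drift to an ODE are known. The usual one separates a martingale from the process, bounds its maximum, and applies Gronwall's inequality along each path. Darling and Norris [4, Theorem 4.1] do this with Doob's inequality, and Warnke [5] with the Azuma–Hoeffding inequality.

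Moment methods are closer to the present work. Norman's theory of slow learning [6] bounds the mean square error at each instant, and Börgers and Sarin [7] apply it to the same updating rule in two-player games. Armbruster [8] gives an elementary proof of mean square convergence for Markov processes in continuous time. Convergence of paths requires, in addition, control of the largest error over an interval. Kara and Martins [9] obtain this for population games without martingales. They estimate the variance and the bias separately, take a union bound over an auxiliary time grid, and control the motion between grid points.

In the proof below, one identity for the squared error does all this work. Its expectation bounds the error at each instant, and its absolute value, summed over time, bounds the largest error. The drift calculation reduces to the independence of two random variables, with no conditioning on layers or paths.

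The individual devices are classical, and the contribution is their combination. Drawing all actions in advance is the passage from behavior strategies to mixed strategies, as in Kuhn [10]. The drift formula is a form of the likelihood ratio identity of Williams [11], which is extended in [12] to units that do not always execute. Recursions for the mean square error go back to Robbins and Monro [13]. The bound on the largest error is a discrete form of the calculus inequality $\sup|u|^2\le 2\int|u||u'|$, valid when $u(0)=0$.

Section II sets out the model. Section III contains the whole proof of the theorem. Section IV applies it to local convergence, with proofs in the Appendix, and Section V concludes the paper.

## II. The Reinforcement Learning Model

The model is that of [2]. All functions describing it are assumed measurable.

### A. Environment

At each instant $k=0,1,\ldots$, a context vector $c$ is drawn from a fixed distribution $P_e$, independently of the past. The network responds with an output $y$ from a finite set. It then receives a reinforcement $r\in[0,1]$ whose distribution, given everything that precedes it, depends only on $(y,c)$. The mean of this distribution is $d(y,c)$.

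### B. Structure of the Network

There are $N$ automata. The $i$th has finitely many actions, numbered $1,2,\ldots$, and selects action $j$ with probability $p_{ij}$. The state $p$ lies in the compact convex set

$$\mathcal F=\Big\{p:\ p_{ij}\ge0,\ \sum_j p_{ij}=1\ \text{for all } i\Big\}.$$

The units are evaluated in feedforward order, the input to each being formed from $c$ and the outputs of earlier units. A unit is a tree of teams, and its root team is always activated. The automata of an activated team choose their actions independently. A fixed function of these actions and the unit's input selects the next team to be activated or, at the last level, the unit's output.

It is convenient to let *every* automaton $i$ draw an action $\alpha_i$ at the start of the instant. Given $p$, these draws are independent of one another, of $c$ and of the past. The network reads $\alpha_i$ only if and when automaton $i$ is activated, so the law of the process is unchanged.

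The output $y$ and the indicator $\chi_i$ that automaton $i$ is activated are now functions of $(\alpha,c)$. Only the following property of the architecture will be used.

> **(P)** If $\chi_i(\alpha,c)=0$, then changing $\alpha_i$ alone changes neither $\chi_i$ nor $y$.

This holds because an evaluation which never reads $\alpha_i$ runs identically for all values of $\alpha_i$.

The goal of learning is to maximize the expected reinforcement over $\mathcal F$. Summing over the possible values $v$ of $\alpha$ shows that this is the polynomial

$$f(p)=E[r\mid p]=\sum_v \rho(v)\prod_{i=1}^N p_{iv_i},\qquad \rho(v)=\int d(y(v,c),c)\,P_e(dc). \tag{1}$$

### C. Learning Algorithm

Let $I_{ij}$ be the indicator of $\{\alpha_i=j\}$. The $L_{R-I}$ algorithm with learning parameter $0<b<1$ is

$$p(k+1)=p(k)+bG(k),\qquad G_{ij}=\chi_i\,r\,(I_{ij}-p_{ij}), \tag{2}$$

where all quantities in $G(k)$ are taken at instant $k$. The factor $\chi_i$ leaves idle automata unchanged. Each new probability vector is a convex combination of the old one and a unit vector, so $p(k)$ stays in $\mathcal F$.

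## III. Analysis

The drift of (2) is identified first, and the algorithm is then compared with the corresponding ODE.

*Definition 1:* The vector field $s$ has components

$$s_{ij}(p)=p_{ij}\sum_l p_{il}\left(\frac{\partial f}{\partial p_{ij}}-\frac{\partial f}{\partial p_{il}}\right). \tag{3}$$

This is the field of [2]. The differences in (3) are derivatives in directions parallel to $\mathcal F$, so their values on $\mathcal F$ do not depend on how $f$ is extended outside it.

*Lemma 1:* For every $p\in\mathcal F$, $E[G(k)\mid p(k)=p]=s(p)$.

*Proof:* All expectations are conditional on $p(k)=p$. Applying $p_{ij}\,\partial/\partial p_{ij}$ to (1) retains exactly the terms with $v_i=j$. Hence $p_{ij}\,\partial f/\partial p_{ij}=E[rI_{ij}]$. Since $\sum_l p_{il}=\sum_l I_{il}=1$, (3) becomes

$$s_{ij}(p)=E[r(I_{ij}-p_{ij})].$$

Subtract $E[G_{ij}]$ and replace $r$ by its mean given $(\alpha,c)$ to get

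$$s_{ij}(p)-E[G_{ij}]=E\big[(1-\chi_i)\,d(y,c)\,(I_{ij}-p_{ij})\big].$$

By (P), the factor $(1-\chi_i)\,d(y,c)$ is a function of $c$ and the draws other than $\alpha_i$. It is therefore independent of $I_{ij}-p_{ij}$, which has mean zero. Thus the right side vanishes. □

Define the interpolated process by $P^b(t)=p(k)$ for $kb\le t<(k+1)b$. The Euclidean norm is denoted by $|\cdot|$.

*Theorem 1:* For the model of Section II and any $p(0)\in\mathcal F$, the ODE

$$\frac{dz}{dt}=s(z),\qquad z(0)=p(0) \tag{4}$$

has a unique solution on $[0,\infty)$, and this solution stays in $\mathcal F$. For every $T>0$ there is a constant $K$, independent of $b\in(0,1)$ and $p(0)$, such that

$$E\Big[\sup_{0\le t\le T}|P^b(t)-z(t)|^2\Big]\le K\sqrt b. \tag{5}$$

In particular, $P^b$ converges weakly to $z$ in the Skorokhod space $D[0,\infty)$ as $b\to0$.

*Proof:* Since $s$ is polynomial, (4) has a unique local solution. By antisymmetry in (3), $\sum_j s_{ij}\equiv0$, so $\sum_j z_{ij}$ remains equal to one. Since $s_{ij}(z)$ has the factor $z_{ij}$, each $z_{ij}(t)$ is $z_{ij}(0)$ times an exponential and remains nonnegative. Thus $z$ stays in the compact set $\mathcal F$ and exists for all time.

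Put $e_k=p(k)-z(kb)$ and $n=\lfloor T/b\rfloor$, and note that $e_0=0$. The constants in $O(\cdot)$ below are nonrandom and independent of $b$, $k$ and $p(0)$. On $\mathcal F$, the field $s$ is bounded and has a Lipschitz constant $L$. Hence $z((k+1)b)=z(kb)+b\,s(z(kb))+O(b^2)$. Subtract this from (2) and square. As $e_k$ and $G(k)$ are bounded,

$$|e_{k+1}|^2-|e_k|^2=2b\,e_k\cdot\big[G(k)-s(z(kb))\big]+O(b^2). \tag{6}$$

First take *expectations* in (6). Since $e_k$ is a function of $p(k)$, Lemma 1 allows $G(k)$ to be replaced by $s(p(k))$, which gives

$$E|e_{k+1}|^2\le(1+2Lb)\,E|e_k|^2+O(b^2).$$

Iterating, and using $(1+2Lb)^n\le \exp(2LT)$,

$$E|e_k|^2\le n\exp(2LT)\,O(b^2)=O(b),\qquad k\le n. \tag{7}$$

Next take *absolute values* in (6) and sum. The bracket is bounded, so on every sample path

$$\max_{k\le n}|e_k|^2\le\sum_{k<n}O\big(b|e_k|+b^2\big).$$

There are at most $T/b$ terms, and $E|e_k|=O(\sqrt b)$ by (7) and the Cauchy–Schwarz inequality. The expectation of the sum is therefore $O(\sqrt b)$. Since $P^b(t)-z(t)=e_k+O(b)$ for $kb\le t<(k+1)b$, this proves (5).

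By (5), $P^b\to z$ in probability, uniformly on bounded intervals. Locally uniform convergence implies Skorokhod convergence, and convergence in probability implies weak convergence. □

*Remark 1:* As $K$ does not depend on $p(0)$, a random initial state is covered by conditioning on it. Unequal learning parameters $\gamma_i b$, with fixed $0<\gamma_i\le1$, are covered by multiplying $G_{ij}$ and $s_{ij}$ by $\gamma_i$. The set of contexts need not be compact.

*Remark 2:* The proof uses only three facts about the algorithm: $p(k)\in\mathcal F$, $G(k)$ is bounded, and $G(k)$ has mean $s(p(k))$ given the *current* state. It never conditions on the history, as a martingale argument would. Martingale inequalities do give sharper error bounds [4], [5], but the theorem of [2] asserts no rate.

## IV. Application to Local Convergence

In [2], the ODE is used to relate the algorithm to the maximization of $f$. This section recovers that relation and plays no part in the proof of Theorem 1. Stability and maxima are understood relative to $\mathcal F$.

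The next lemma collects facts from [2] which are also standard for replicator equations [14].

*Lemma 2:* The ODE (4) has the following properties.

1) Along solutions, $df/dt\ge0$, with equality exactly at equilibria. Every solution approaches the set of equilibria.
2) Every Kuhn–Tucker point for the maximization of $f$ over $\mathcal F$ is an equilibrium. All other equilibria are unstable.
3) A point is an asymptotically stable equilibrium if and only if it is a strict local maximum of $f$.

*Proof:* See the Appendix. □

Theorem 1 concerns bounded intervals, so a further step is needed to describe the algorithm as $k\to\infty$. A stopped Lyapunov function, in the manner of [15], supplies it.

*Corollary 1:* Let $q$ be a strict local maximum of $f$. Suppose that the solution of (4) tends to $q$, as it does whenever $p(0)$ is close enough to $q$. Then

$$\lim_{b\to0}\ \text{Prob}\Big\{\lim_{k\to\infty}p(k)=q\Big\}=1.$$

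*Proof:* See the Appendix. □

*Remark 3:* The isolated maxima assumed in [2] are strict. Some condition on $p(0)$ is unavoidable, since every vertex of $\mathcal F$ is absorbing for (2).

## V. Conclusion

The ODE limit for feedforward networks of teams and hierarchies of $L_{R-I}$ automata has been proved in the full setting of [2] by elementary means. The architecture enters only through the fact that an unread action cannot affect the evaluation. The same proof therefore applies to any arrangement of finitely many finite-action automata satisfying (P). Once the drift is known, the single identity (6) controls both the error at each instant and its maximum over a bounded interval.

## Appendix

*Proof of Lemma 2:* Put $h_{ij}=\partial f/\partial p_{ij}-f$, with $f$ given by (1). Since $\sum_j p_{ij}\,\partial f/\partial p_{ij}=f$, on $\mathcal F$ we have

$$s_{ij}=p_{ij}h_{ij},\qquad \sum_j p_{ij}h_{ij}=0. \tag{8}$$

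1) By (8), $df/dt=\sum_{i,j}(h_{ij}+f)z_{ij}h_{ij}=\sum_{i,j}z_{ij}h_{ij}^2$. This is nonnegative and vanishes exactly when $s(z)=0$. As a function of $t$ it is Lipschitz, and it is integrable because $f$ is bounded. It therefore tends to zero, so every limit point of $z$ is an equilibrium.

2) The Kuhn–Tucker conditions at $q$ require numbers $\mu_i$ such that $\partial f/\partial p_{ij}\le\mu_i$, with equality when $q_{ij}>0$. Averaging with weights $q_{ij}$ gives $\mu_i=f(q)$. The conditions thus say exactly that $s(q)=0$ and all $h_{ij}(q)\le0$. At any other equilibrium, some $h_{ij}$ exceeds a positive constant throughout a neighborhood. Any positive $z_{ij}$ grows exponentially there, so solutions starting arbitrarily near the equilibrium leave that neighborhood.

3) If $q$ is asymptotically stable, every nearby $p\ne q$ flows to $q$ and is not an equilibrium. Hence $f(p)<f(q)$ by part 1.

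Conversely, let $q$ be a strict local maximum. The function $f$ is affine in the probability vector of each automaton. An affine function on a simplex has a strict local maximum only at a vertex where it exceeds its values at all other vertices. After renumbering actions, therefore, $q_{i1}=1$ and $\partial f/\partial p_{i1}>\partial f/\partial p_{il}$ at $q$, for all $i$ and all $l\ne1$.

Let $W(p)=\sum_i(1-p_{i1})$, which is half the $\ell^1$ distance from $p$ to $q$. By continuity there are $\delta,\kappa>0$ such that $p_{i1}(\partial f/\partial p_{i1}-\partial f/\partial p_{il})\ge\kappa$ for all $i$ and $l\neq1$ whenever $W(p)<\delta$. By (3),

$$\sum_i s_{i1}(p)\ge\kappa W(p)\qquad\text{if } W(p)<\delta. \tag{9}$$

Thus $dW/dt\le-\kappa W$ in this neighborhood, and $q$ is asymptotically stable. □

*Proof of Corollary 1:* Take $W$, $\delta$ and $\kappa$ as in (9), and write $W_k=W(p(k))$. Fix $T$, put $n=\lfloor T/b\rfloor$, and let $\tau$ be the first $k\ge n$ with $W_k\ge\delta$, or $\infty$ if there is none. The process $p(k)$ is Markov and $W$ is affine, so Lemma 1 and (9) give

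$$E\big[(W_{k+1}-W_k)\mathbf 1_{\{\tau>k\}}\big]\le-b\kappa\,E\big[W_k\mathbf 1_{\{\tau>k\}}\big],\qquad k\ge n.$$

Sum over $n\le k<M$, use $W_{\min(M,\tau)}\ge\delta\,\mathbf 1_{\{\tau\le M\}}$, and let $M\to\infty$. This yields

$$\delta\,\text{Prob}\{\tau<\infty\}+b\kappa\,E\sum_{n\le k<\tau}W_k\le E[W_n].$$

The sum is thus finite almost surely, so $p(k)\to q$ almost surely on $\{\tau=\infty\}$. Consequently,

$$\text{Prob}\{p(k)\not\to q\}\le E\big[W(P^b(T))\big]/\delta.$$

By Theorem 1, the right side tends to $W(z(T))/\delta$ as $b\to0$. Letting $T\to\infty$ completes the proof. □
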